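\documentclass{article}

\usepackage{amsmath,amssymb,latexsym}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof}.\hspace{2mm}}{\hspace*{\fill}$\Box$\par\medskip}

\newcommand{\Ip}{\mathsf{Ip}}
\newcommand{\NJ}{\mathsf{NJp}}
\newcommand{\KP}{\mathsf{KP}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\Sel}{\mathrm{Sel}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Fin}{\mathsf{Fin}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\Rarw}{\Rightarrow}
\newcommand{\eow}{\#}

\title{Disjunction properties of arbitrary computable complexity in intermediate propositional logics}
\author{Claude}
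\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every decidable problem is equivalent, under polynomial time Turing reductions, to the problem of finding a derivable disjunct from a derivation of a disjunction in some finitely axiomatizable intermediate propositional logic with the disjunction property. In particular no computable time bound holds for all these logics. The same construction shows that the disjunction property of a logic given by an axiom is $\Pi^0_2$-complete.
\end{abstract}

A logic has the {\it disjunction property\/} (DP) if it proves one of $\alpha_0,\alpha_1$ whenever it proves $\alpha_0\lor\alpha_1$. Let $\Ip+\theta$ be the extension of the intuitionistic propositional logic $\Ip$ by an axiom schema $\theta$. If it has the DP, it poses a computational problem $\DP(\theta)$: given a derivation of $\alpha_0\lor\alpha_1$, find an $i$ such that $\alpha_i$ is derivable. A search through all derivations solves the problem, and one asks how much better one can do.

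For $\Ip$ itself polynomial time suffices. This is due to Buss and Mints \cite{BM} for natural deduction, and to Buss and Pudl\'ak \cite{BP} for the sequent calculus. Hrube\v{s} \cite{Hrubes} obtained exponential lower bounds on intuitionistic proofs from a monotone version of the result. Arai \cite{Arai}, whose note is our starting point, treated sequents with Harrop antecedents by a feasible restriction of Aczel's slash \cite{Aczel}, following Ferrari, Fiorentini and Fiorino \cite{FFF02,FFF05}. He showed that a generalized DP of $\Ip$ is complete for polynomial time.

Ferrari, Fiorentini and Fiorino \cite{FFF02} studied the problem for some proper extensions of $\Ip$. Polynomial time algorithms are known for many classical and intuitionistic modal logics \cite{FFF05,Jerabek06,AJ}. For the logics of bounded branching, Je\v{r}\'abek \cite{JerabekBB} reduced the problem to disjoint NP pairs and related it to interpolation in classical extended Frege systems. We know of no earlier $\theta$ for which $\Ip+\theta$ has the DP and $\DP(\theta)$ was proved infeasible without a complexity assumption. (The feasible disjunction property of classical proof systems, cf. \cite{Krajicek}, concerns disjuncts with no common atom and is a different notion.)

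We determine which problems occur as $\DP(\theta)$. Let $R_0,R_1$ be recursively enumerable (r.e.) sets with $R_0\cup R_1=\{0,1\}^*$. Their {\it selection problem\/} $\Sel(R_0,R_1)$ is to find, given $x$, an $i$ with $x\in R_i$. Each $\DP(\theta)$ is a selection problem. Our main result is the converse: every selection problem is polynomial time Turing equivalent to $\DP(\theta)$ for some logic $\Ip+\theta$ with the DP, which can be taken inside the Kreisel--Putnam logic $\KP$, cf. Theorem \ref{th:main}. There are three consequences.

First, for every decidable set $X$ some DP is complete for $\mathrm{P}^X$, and for every computable time bound some DP exceeds it, cf. Corollary \ref{cor:complete}. Second, the DP of $\Ip+\theta$, shown undecidable by Chagrov and Zakharyaschev \cite{CZ93}, is a $\Pi^0_2$-complete property of $\theta$, cf. Corollary \ref{cor:pi2}. Third, finding a disjunct is different from proving it. For any computable bound there is a logic in which the disjunct is found in polynomial time, while the size of its shortest derivation can exceed the bound. In this logic one admissible rule gives a speed-up beyond the same bound, cf. Corollary \ref{cor:length}. In $\Ip$ admissible rules give at most polynomial speed-up, by Mints and Kojevnikov \cite{MK}.

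The axiom $\theta$ simulates two machines $M_0,M_1$ accepting $R_0,R_1$, and it has a conjunct $B\supset A_0\lor A_1$. Informally, $B$ says that a formula $h$ describes a single finite word, and $A_i$ says that $M_i$ accepts the word. So the disjunction is derived without running either machine. We simulate counter machines on ladder-shaped Kripke frames with one point for each configuration, a method known from undecidability proofs, cf. \cite{CZ93} and \cite[Chapter 16]{CZ97}.

The difficulty is that arbitrary formulas may be substituted in $\theta$. To keep the DP, and to keep it no harder than the selection problem, we must extract a word in polynomial time from any derivation of any instance of $B$. For this we extend the feasible slash from one point to a finite poset of points. A failure of an axiom instance in such a structure reveals a letter of the word.

\section{Natural deduction with an axiom}

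Formulas are built from atoms and $\bot$ by $\lor,\land,\supset$. We put $\lnot\alpha:\equiv(\alpha\supset\bot)$ and $\top:\equiv\lnot\bot$. The letters $\sigma,\tau$ denote substitutions of formulas for atoms. The {\it Harrop formulas\/} are the atoms, $\bot$, conjunctions of Harrop formulas, and implications whose consequent is a Harrop formula.

As in \cite{Arai}, $\NJ$ is the natural deduction calculus for sequents $\Gamma\Rarw\alpha$ with $\Gamma$ a finite set. It has the axioms $\alpha,\Gamma\Rarw\alpha$ and $\bot,\Gamma\Rarw p$ for atoms $p$, and the usual introduction and elimination rules for $\lor,\land,\supset$. The calculus $\NJ+\theta$ has in addition the axioms $\Gamma\Rarw\tau\theta$ for all $\tau$, and its theorems form the logic $\Ip+\theta$. Once $\theta$ is fixed, $\Gamma\vdash\alpha$ means that $\Gamma\Rarw\alpha$ is derivable in $\NJ+\theta$. The size of a derivation is its number of symbols. Our results hold whether derivations are written as trees or as sequences.

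A search problem is {\it polynomial time Turing reducible\/} to another if one polynomial time oracle machine solves the first, given as its oracle any function solving the second.

We use the {\it canonical model\/} of $\Ip+\theta$, cf. \cite[Chapter 5]{CZ97}. Its points are the consistent prime theories containing $\Ip+\theta$, ordered by inclusion. A point forces exactly its members, and it lies below a maximal point. Moreover $\Gamma\vdash\alpha$ iff every point containing $\Gamma$ contains $\alpha$. The words `above' and `below' include equality.

\section{A feasible slash with many points}\label{sec:slash}

In this section $\calS$ is the set of all sequents occurring in some finitely many $\NJ$-derivations. A set $Z$ of formulas is {\it closed\/} if $\Gamma\subseteq Z$ implies $\alpha\in Z$ for each $\Gamma\Rarw\alpha$ in $\calS$. The least closed superset $\cl(Z)$ of a finite set $Z$ is computed from $Z$ and $\calS$ in polynomial time, by adding succedents as long as possible. This is the Horn closure of \cite{BM}. Every point of a canonical model is closed.

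\begin{definition}\rm
A {\it slash model\/} is a finite poset in which each maximal point is labelled by a closed set. The maximal points are called {\it leaves\/} and the others {\it inner points\/}. A leaf {\it forces\/} exactly the formulas in its label, and we name leaves by their labels. An inner point $w$ {\it forces\/} $\alpha$ if every leaf above $w$ contains $\alpha$ and one of the following holds.
\begin{enumerate}
\item $\alpha$ is an atom or $\bot$.
\item $\alpha\equiv\gamma\land\delta$, and $w$ forces both $\gamma$ and $\delta$.
\item $\alpha\equiv\gamma\lor\delta$, and $w$ forces $\gamma$ or $\delta$.
\item $\alpha\equiv\gamma\supset\delta$, and every inner $v\geq w$ which forces $\gamma$ forces $\delta$.
\end{enumerate}
\end{definition}

With one leaf and one inner point this is essentially the feasible slash of \cite{FFF05,Arai}. By induction on formulas, what is forced at $w$ is forced at every $v\geq w$. For finite labels the forcing relation is computable in polynomial time.

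\begin{proposition}\label{prp:sound}
{\rm (Soundness)} The set of formulas forced at a point of a slash model is closed.
\end{proposition}
\begin{proof}
For leaves this is assumed. We show by induction on the derivations that, for $\Gamma\Rarw\alpha$ in $\calS$, every inner point $w$ forcing $\Gamma$ forces $\alpha$. The leaves above $w$ contain $\Gamma$, hence $\alpha$. So only the conditions 1--4 have to be checked, and the axioms cause no difficulty.

For an introduction of $\gamma\supset\delta$, an inner $v\geq w$ forcing $\gamma$ also forces $\Gamma$, hence $\delta$ by the induction hypothesis. For an elimination of $\gamma\lor\delta$, the point $w$ forces one of the disjuncts, and we apply the induction hypothesis to the corresponding minor premiss. The other rules are immediate from 2--4.
\end{proof}

\begin{proposition}\label{prp:harrop}
Let $\alpha$ be a Harrop formula. Suppose that $\calS$ contains $\gamma\land\delta\Rarw\gamma$ and $\gamma\land\delta\Rarw\delta$ for each strictly positive subformula $\gamma\land\delta$ of $\alpha$, and $\gamma,\gamma\supset\delta\Rarw\delta$ for each strictly positive subformula $\gamma\supset\delta$. Then an inner point forces $\alpha$ iff all leaves above it contain $\alpha$.
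\end{proposition}
\begin{proof}
By induction on $\alpha$. Let the leaves above $w$ contain $\alpha\equiv\gamma\supset\delta$, and let an inner $v\geq w$ force $\gamma$. The leaves above $v$ contain $\gamma$ and $\alpha$, hence the Harrop formula $\delta$. So $v$ forces $\delta$. The other cases are immediate.
\end{proof}

\section{The axiom}

\subsection{Counter machines}

A {\it machine\/} has finitely many states, one of them initial, and $r\geq1$ counters, initially zero. An input $x=x_1\cdots x_n\in\{0,1\}^*$ is followed by the end marker $x_{n+1}=\eow$ and is read from left to right. Each state carries one instruction of the following kinds.
\begin{itemize}
\item Accept and stop.
\item Read the next letter $a\in\{0,1,\eow\}$ and go to $s_a$.
\item Add $1$ to the counter $l$ and go to $s'$.
\item If the counter $l$ is positive, subtract $1$ and go to $s'$. Otherwise go to $s''$.
\end{itemize}
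We require that the machine never tries to read after $\eow$. A {\it configuration\/} $(s,k,t_1,\ldots,t_r)$ lists the state, the number of letters read and the contents of the counters. A computation which does not accept is infinite. From an index of an r.e. set one can compute a machine accepting it: the machine stores a code of the input in a counter and then simulates a Turing machine as in \cite{Minsky}.

Until Section \ref{sec:complete} we fix two machines $M_0,M_1$ with $r$ counters, disjoint sets of states and initial states $s^0,s^1$. Let $R_i$ be the set accepted by $M_i$. We do not assume that $R_0\cup R_1=\{0,1\}^*$ unless we say so.

\subsection{Colours and special points}

Below, $a,b$ range over $\{0,1,\eow\}$, $l$ over $\{1,\ldots,r\}$ and $\iota$ over $\{0,1,2\}$. The index $j$ is a parity, and any number written in its place is read modulo $2$. The {\it working colours\/} are the symbols
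\[
n_j,\qquad e_{ja},\qquad *,\qquad u_{l\iota},\qquad\mbox{and the states of $M_0$ and $M_1$}.
\]
We identify them with the integers $1,\ldots,m$. Note that $m>4$. A {\it colour\/} is an integer $c$ with $-2\leq c\leq m+2$. Take atoms $z_c$ for $c<m+2$ and put
\[
\kappa_c:\equiv z_c\land\bigwedge_{c'<c}\lnot z_{c'}\quad(c<m+2),\qquad
\kappa_{m+2}:\equiv\bigwedge_{c'<m+2}\lnot z_{c'}.
\]
Each $\kappa_c$ is satisfiable, and each truth assignment satisfies exactly one of them.

For a point $w$ of a Kripke model or of a slash model, the set of {\it $\tau$-colours\/} of $w$ is
\[
\col_\tau(w)=\{c: w\mbox{ does not force }\tau\lnot\kappa_c\}.
\]
If $w\leq v$, then $\col_\tau(v)\subseteq\col_\tau(w)$. For a set $S$ of at least two colours let
\[
[S](\gamma;\delta):\equiv\Big(\gamma\land\bigwedge_{c\notin S}\lnot\kappa_c\Big)\supset\Big(\delta\lor\bigvee_{c\in S}\lnot\kappa_c\Big).
\]
This is always a classical tautology. Let also $\All_j(\gamma):\equiv\lnot(\kappa_{n_j}\land\lnot\gamma)$.

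In all Kripke models that we use, every point is below a maximal one. In such a model a maximal point has exactly one $\tau$-colour, and $\col_\tau(w)$ consists of the $\tau$-colours of the maximal points above $w$. Furthermore:
\begin{itemize}
\item $w$ forces $\tau[S](\gamma;\delta)$ iff every $v\geq w$ with $\col_\tau(v)=S$ which forces $\tau\gamma$ forces $\tau\delta$.
\item $w$ forces $\tau\All_j(\gamma)$ iff every maximal point of $\tau$-colour $n_j$ above $w$ forces $\tau\gamma$.
\end{itemize}

\begin{definition}\rm
Let $I_c=\{-2,\ldots,c\}$ and $I'_c=\{c,\ldots,m+2\}$. Put
\begin{align*}
\chi_{-2}&:\equiv\bot, & \chi_c&:\equiv[I_c](\top;\chi_{c-1})\quad(-1\leq c\leq m),\\
\chi'_{m+2}&:\equiv\bot, & \chi'_c&:\equiv[I'_c](\top;\chi'_{c+1})\quad(1\leq c\leq m+1),\\
U&:\equiv[\{-2,m+2\}](\top;\bot), & V&:\equiv\chi_m\lor\chi'_1\lor\bigvee_c\lnot\kappa_c .
\end{align*}
A point is {\it $\tau$-special\/} if it forces $\tau U$ and does not force $\tau V$. A {\it clause\/} is a formula
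\[
\gamma\rhd\delta:\equiv(U\land\gamma)\supset(V\lor\delta).
\]
\end{definition}

In a Kripke model $\tau(\gamma\rhd\delta)$ says that the $\tau$-special points forcing $\tau\gamma$ force $\tau\delta$. The role of $U$ is to make clauses harmless for the DP, cf. Proposition \ref{prp:U}. The role of $V$ is to fix the colours in our models, whatever $\tau$ is. This rests on the next proposition.

Call a poset {\it anchored\/} if it has a least point $o$, and its non-maximal points other than $o$ fall into three parts such that points of different parts are incomparable: a chain $y_m<\cdots<y_{-1}$, a chain $y'_1<\cdots<y'_{m+1}$, and a remainder called the {\it body\/}.

\begin{proposition}\label{prp:rigid}
{\rm (Rigidity)} Consider a Kripke model or a slash model on an anchored poset, in which $\col_\tau$ takes at most four values on each chain of the body. Suppose that $\col_\tau(w)$ contains all colours, and that there are non-maximal points
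\[
w\leq w_m\leq\cdots\leq w_{-1},\qquad w\leq w'_1\leq\cdots\leq w'_{m+1}
\]
with $\col_\tau(w_c)=I_c$ and $\col_\tau(w'_c)=I'_c$. Then $w=o$, $w_c=y_c$ and $w'_c=y'_c$.
\end{proposition}
\begin{proof}
Since $o\leq w$, the point $o$ has all colours, and so it is none of the $w_c,w'_c$. The $w_c$ form a chain with $m+2$ different colour sets. This chain lies in one of the three parts, and it is too long for the body and for the chain of the $y'_c$. Hence $w_c=y_c$. The $m+1$ points $w'_c$ lack the colour $-2$, so they are not among the $y_c$, and their chain is also too long for the body. Hence $w'_c=y'_c$. Finally $o$ is the only point below both $y_m$ and $y'_1$.
\end{proof}

\subsection{The formula $\theta$}

Positions in the input will be maximal points of colours $n_0,n_1$ alternately. A letter between two positions will be a point with the colour set $E_{ja}$, and a configuration will be a point with the colour set $C_{sj}$, where
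\[
E_{ja}=\{e_{ja},n_0,n_1\},\qquad C_{sj}=\{s,n_j\}\cup\{u_{l\iota}:1\leq l\leq r,\ \iota<3\}.
\]
Define
\begin{align*}
H(\gamma)&:\equiv\bigwedge_{j,a}[E_{ja}](\top;\gamma),\\
\Step_{ja}(\gamma,\delta)&:\equiv[E_{ja}](\All_j(\gamma);\All_{j+1}(\delta))\land\bigwedge_{b\neq a}[E_{jb}](\All_j(\gamma);\bot),\\
\Fin_j(\gamma)&:\equiv[\{*,n_j\}](\All_j(\gamma);\bot).
\end{align*}
Thus $\Step_{ja}(\gamma,\delta)$ says that from positions of parity $j$ satisfying $\gamma$ one can read only the letter $a$, and then arrives at positions satisfying $\delta$.

The content of the counter $l$ is described by a triple $\xi=(\xi_0,\xi_1,\xi_2)$ of formulas. The triple $\xi^+$ and the {\it numerals\/} $\bar t$ are defined by
\[
\xi^+_\iota:\equiv\Big(\xi_\iota\land\bigwedge_{c\notin\{u_{l0},u_{l1},u_{l2}\}}\lnot\kappa_c\Big)\supset\bigvee_{\iota'\neq\iota}\xi_{\iota'},
\]
\[
\bar 0:=(\kappa_{u_{l0}},\kappa_{u_{l1}},\kappa_{u_{l2}}),\qquad\overline{t+1}:=\bar t^{\,+}.
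\]
These depend on $l$, which will be clear from the context. For a list $\vec\xi=(\xi^1,\ldots,\xi^r)$ with one triple for each counter, let
\[
\Acc_{sj}(\gamma,\vec\xi\,):\equiv[C_{sj}]\Big(\All_j(\gamma)\land\bigwedge_{l,\iota}(\xi^l)^{++}_\iota\,;\ \bigvee_{l,\iota}(\xi^l)^+_\iota\Big).
\]
The axiom treats $\Fin$ as `the end of the input is reached from here', and $\Acc$ as `this configuration leads to acceptance'.

\begin{definition}\rm
Take new atoms $h,p,q$ and a list $\vec g=(g^1,\ldots,g^r)$ of triples of new atoms. In an instruction concerning the counter $l$, let $\vec g[\xi]$ be $\vec g$ with $g^l$ replaced by $\xi$. Put
\[
B:\equiv H(h)\rhd\Fin_0(p),\qquad A_i:\equiv H(h)\rhd\Acc_{s^i0}(p,\bar0,\ldots,\bar0)\quad(i=0,1).
\]
The formula $\theta$ is the conjunction of the following formulas, for both values of $j$.
\begin{enumerate}
\item[($\theta$1)] $\top\rhd H(\beta)$, where $\beta:\equiv p\lor(p\supset(q\lor\lnot q))$.
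\item[($\theta$2)] $(\Step_{ja}(p,q)\land\Fin_{j+1}(q))\rhd\Fin_j(p)$ for $a=0,1$, and\\
$\Step_{j\eow}(p,q)\rhd\Fin_j(p)$.
\item[($\theta$3)] For each state $s$ of $M_0$ or $M_1$, according to its instruction,
\[
\begin{array}{ll}
\mbox{accept:}&\top\rhd\Acc_{sj}(p,\vec g),\\[2pt]
\mbox{read:}&(\Step_{ja}(p,q)\land\Acc_{s_a,j+1}(q,\vec g))\rhd\Acc_{sj}(p,\vec g)\mbox{ for each }a,\\[2pt]
\mbox{add:}&\Acc_{s'j}(p,\vec g[(g^l)^+])\rhd\Acc_{sj}(p,\vec g),\\[2pt]
\mbox{subtract:}&\Acc_{s'j}(p,\vec g)\rhd\Acc_{sj}(p,\vec g[(g^l)^+])\mbox{ and}\\[2pt]
&\Acc_{s''j}(p,\vec g[\bar0])\rhd\Acc_{sj}(p,\vec g[\bar0]).
\end{array}
\]
\item[($\theta$4)] $B\supset(A_0\lor A_1)$.
\end{enumerate}
These formulas are the {\it conjuncts\/} of $\theta$, and $\mu$ denotes their number.
\end{definition}

The logic $\KP$ of \cite{KP} extends $\Ip$ by the schema $(\lnot\alpha\supset(\gamma\lor\delta))\supset((\lnot\alpha\supset\gamma)\lor(\lnot\alpha\supset\delta))$.

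\begin{proposition}\label{prp:KP}
Every clause, and $\theta$ itself, follows intuitionistically from $V$ and is derivable in $\KP$.
\end{proposition}
\begin{proof}
Every clause follows from $U\supset V$, and ($\theta$4) follows from the clause $A_0$. It remains to derive $U\supset V$ in $\KP$. The antecedent $\gamma$ of $U$ is equivalent to a negation. So in $\KP$ the formula $U$ implies $(\gamma\supset\lnot\kappa_{-2})\lor(\gamma\supset\lnot\kappa_{m+2})$. Each of $\kappa_{-2},\kappa_{m+2}$ implies $\gamma$. Hence $U$ implies $\lnot\kappa_{-2}\lor\lnot\kappa_{m+2}$, and so $V$.
\end{proof}

\section{Hard disjunctions}

For a word $x=x_1\cdots x_n$ take new atoms $p_0,\ldots,p_{n+1}$ and put
\[
h_x:\equiv\bigwedge_{0\leq k\leq n}\Step_{k,x_{k+1}}(p_k,p_{k+1}).
\]
Let $B^x$ and $A^x_i$ result from $B$ and $A_i$ by substituting $h_x$ for $h$ and $p_0$ for $p$.

\subsection{Derivations}

\begin{proposition}\label{prp:short}
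The formula $H(h_x)$ implies $h_x$ intuitionistically. Derivations of $B^x$ and of $A_0^x\lor A_1^x$ in $\NJ+\theta$ are computable from $x$ in logarithmic space.
\end{proposition}
\begin{proof}
The formula $h_x$ is a conjunction of formulas $[E_{jb}](\gamma;\delta)$. Assume $H(h_x)$ and the antecedent of one of them. Then $[E_{jb}](\top;h_x)$ gives $h_x\lor\bigvee_{c\in E_{jb}}\lnot\kappa_c$, and in either case the consequent follows. This proves the first assertion.

Now assume $U\land H(h_x)$. Using $h_x$ and the instances of ($\theta$2) with $p_k,p_{k+1}$ for $p,q$, derive $V\lor\Fin_k(p_k)$ successively for $k=n,n-1,\ldots,0$. Each step after the first is one $\lor$-elimination on the previous result. This gives $B^x$, and ($\theta$4) gives $A^x_0\lor A^x_1$. The derivation is a tree made of fixed patterns repeated with indices at most $n+1$, so it can be written in logarithmic space.
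\end{proof}

A superscript $\sigma$, as in $\Step^\sigma_{ja}(\gamma,\delta)$, means that the atoms $z_c$ in the definition, including those in numerals, are replaced by $\sigma z_c$. The arguments $\gamma,\delta$ are left unchanged.

\begin{definition}\rm
Fix $\sigma$. A point $w$ of the canonical model {\it reads\/} a word $a_1\cdots a_k$ over $\{0,1,\eow\}$ {\it up to\/} a formula $\pi$ if there are formulas $\pi_0\equiv\sigma p,\pi_1,\ldots,\pi_k\equiv\pi$ such that $w$ forces $\Step^\sigma_{k',a_{k'+1}}(\pi_{k'},\pi_{k'+1})$ for all $k'<k$. It {\it reads\/} the word if it does so up to some formula.
\end{definition}

\begin{proposition}\label{prp:simulate}
Let $x\in R_i$. If a $\sigma$-special point $w$ of the canonical model reads $x\eow$, then it forces $\sigma\Acc_{s^i0}(p,\bar0,\ldots,\bar0)$.
\end{proposition}
\begin{proof}
Let $\pi_0,\ldots,\pi_{n+1}$ be as in the definition. We claim that $w$ forces $\Acc^\sigma_{sk}(\pi_k,\bar t_1,\ldots,\bar t_r)$ for each configuration $(s,k,t_1,\ldots,t_r)$ of the accepting computation. This follows by induction from the last configuration backwards. At each step use the clause ($\theta$3) for the instruction performed, with $\sigma z_c$ for $z_c$, $\pi_k$ for $p$, the $\sigma$-instances of the appropriate numerals for $\vec g$, and, in a reading step, $\pi_{k+1}$ for $q$. The initial configuration gives the assertion.
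\end{proof}

In particular $A^x_i$ is derivable when $x\in R_i$. Indeed, let $\sigma$ substitute $h_x,p_0$ for $h,p$. A $\sigma$-special point forcing $H(h_x)$ forces $h_x$, and therefore reads $x\eow$.

\subsection{Countermodels}

Fix $x$ and $i$, and suppose that $M_i$ makes at least $N$ steps on $x$. Let $K_0,\ldots,K_N$ be the first configurations. For $\nu\leq N$ we define a Kripke model $\calM_\nu$. Its order is generated by the relations in the following list of its points.
\begin{itemize}
\item Maximal points $v_0,\ldots,v_{n+1}$, and a maximal point $\hat c$ for each colour $c\neq n_0,n_1$. The {\it own colour\/} of $v_k$ is $n_k$, and that of $\hat c$ is $c$.
\item For $0\leq k\leq n$, a point $\varepsilon_k$ below $v_k$, $v_{k+1}$ and $\hat e_{k,x_{k+1}}$.
\item For each $l$, a {\it ladder\/} of points $\lambda^l_{t\iota}$ with $t\geq0$. Here $\lambda^l_{0\iota}=\hat u_{l\iota}$, and $\lambda^l_{t+1,\iota}<\lambda^l_{t\iota'}$ for $\iota'\neq\iota$. The three points $\lambda^l_{t\iota}$ form the {\it level\/} $t$.
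\item For each $\nu'\leq\nu$, a {\it record\/} $\rho_{\nu'}$. If $K_{\nu'}=(s,k,t_1,\ldots,t_r)$, it is below $\hat s$, below $v_k$, and for each $l$ below the whole level $t_l$ of the ladder $l$.
\item Chains $y_m<\cdots<y_{-1}$ and $y'_1<\cdots<y'_{m+1}$. The point $y_c$ is below the maximal points with own colour in $I_c$, and $y'_c$ is below those with own colour in $I'_c$.
\item A least point $o$.
\end{itemize}
No atom is forced at a non-maximal point. The atom $p_k$ is forced only at $v_k$, and the $z_c$ are evaluated so that a maximal point with own colour $c$ forces $\kappa_c$. The poset is anchored. What a point other than $o$ forces does not depend on $\nu$.

\begin{proposition}\label{prp:colours}
If $\calM_\nu$ has a $\tau$-special point, then this point is $o$. Moreover a maximal point then has a working colour $c$ as its $\tau$-colour iff its own colour is $c$.
\end{proposition}
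\begin{proof}
A chain of the body consists of points of one ladder and at most one further point. A point of a ladder has one, two or three $\tau$-colours. So $\col_\tau$ takes at most four values on the chain.

A $\tau$-special point $w$ has all colours and forces neither $\tau\chi_m$ nor $\tau\chi'_1$. This gives points $w_c,w'_c$ as in Proposition \ref{prp:rigid}. They are non-maximal, since they have at least two colours. Hence $w=o$, $\col_\tau(y_c)=I_c$ and $\col_\tau(y'_c)=I'_c$. A maximal point whose own colour $c$ is a working one is above $y_c$ and $y'_c$, and $I_c\cap I'_c=\{c\}$. Any other maximal point is above $y_0$ or $y'_{m+1}$, which have no working colour.
\end{proof}

Suppose that $o$ is $\tau$-special in one of the models. Then, in all of them, $\varepsilon_k$ has the $\tau$-colour set $E_{k,x_{k+1}}$ and a record of $(s,k,t_1,\ldots,t_r)$ has the $\tau$-colour set $C_{sk}$. No other point has a colour set of these forms, and no point has the colour set $\{*,n_j\}$. The points whose colours lie among $u_{l0},u_{l1},u_{l2}$ are those of the ladder $l$.

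Let $\xi$ be a triple for the counter $l$. An {\it $\iota$-witness\/} for $\xi$ is a point of the ladder $l$ which forces $\tau\xi_\iota$ and neither of the other two formulas $\tau\xi_{\iota'}$. A point fails to force $\tau\xi^+_\iota$ iff it is below an $\iota$-witness.

Witnesses for different $\iota$ are incomparable. Three pairwise incomparable points of a ladder form a level, because points whose levels differ by at least two are comparable, and $\lambda^l_{t+1,\iota}$ is incomparable with $\lambda^l_{t\iota'}$ only for $\iota'=\iota$. Hence, if there is an $\iota$-witness for each $\iota$, the three witnesses are unique and form a level $t$. We then say that $\xi$ has the {\it value\/} $t$.

\begin{proposition}\label{prp:values}
Suppose that $o$ is $\tau$-special in one of the models $\calM_\nu$.
\begin{enumerate}
\item $\bar0$ has the value $0$. The triple $\xi^+$ has a value iff $\xi$ has, and its value is then greater by one.
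\item A record of $(s,k,t_1,\ldots,t_r)$ fails to force $\tau\Acc_{s'j}(\gamma,\vec\xi\,)$ iff $s'=s$, $j\equiv k\pmod 2$, $v_k$ forces $\tau\gamma$, and each $\xi^l$ has the value $t_l$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. The points of level $0$ are witnesses for $\bar0$. Let $\xi$ have the value $t$. For each $\iota$, one point of level $t+1$ is not below the $\iota$-witness for $\xi$ and is below the other two. It is an $\iota$-witness for $\xi^+$. Conversely an $\iota$-witness for $\xi^+$ is below $\iota'$-witnesses for $\xi$ for both $\iota'\neq\iota$. So if $\xi^+$ has a value, then so has $\xi$.

2. In the ladder $l$ the record is below exactly the points of the levels $t\leq t_l$. So it forces none of the $\tau(\xi^l)^+_\iota$ iff $\xi^l$ has a value $t\leq t_l$. In that case, by 1, it forces all the $\tau(\xi^l)^{++}_\iota$ iff $t+1>t_l$. The remaining conditions come from the colour set of the record and from the fact that $v_k$ is the only point $v_{k'}$ above it.
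\end{proof}

\begin{proposition}\label{prp:once}
Every $\calM_\nu$ refutes $A^x_i$. Each substitution instance of a conjunct of $\theta$ is refuted in at most one of $\calM_0,\ldots,\calM_{N-1}$.
\end{proposition}
\begin{proof}
For the identity substitution $o$ is special: $y_c$ and $y'_c$ have the colour sets $I_c$ and $I'_c$, and no point has the colour set $\{-2,m+2\}$. For $k\leq n$, the only point which has a colour set $E_{kb}$ and forces $\All_k(p_k)$ is $\varepsilon_k$. For this point $b=x_{k+1}$, and it forces $\All_{k+1}(p_{k+1})$. So $o$ forces $h_x$, and hence $H(h_x)$. By Proposition \ref{prp:values} the record $\rho_0$ does not force $\Acc_{s^i0}(p_0,\bar0,\ldots,\bar0)$. Thus $o$ does not force $A^x_i$.

Now let the $\tau$-instance of a conjunct be refuted in $\calM_\nu$ with $\nu<N$. Then the $\tau$-instance of some clause is refuted, so $o$ is $\tau$-special in $\calM_\nu$. The conjunct is not ($\theta$1), since all points strictly above $\varepsilon_k$ are maximal and so $\varepsilon_k$ forces $\tau\beta$. It is not in ($\theta$2), since no point has the colour set $\{*,n_j\}$. It is not ($\theta$4), since no record has a state of $M_{1-i}$ and so $\tau A_{1-i}$ holds.

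So the conjunct is a clause $\gamma\rhd\delta$ in ($\theta$3). The point $o$ forces $\tau\gamma$ in $\calM_\nu$, and some record $\rho_{\nu'}$ with $\nu'\leq\nu$ does not force $\tau\delta$. The clause belongs to the state of $K_{\nu'}$, which is not accepting since $\nu'<N$.

We claim that $\rho_{\nu'+1}$, as a point of $\calM_N$, does not force $\tau\gamma$. For the clauses of addition and subtraction this is immediate from Proposition \ref{prp:values}. Consider the reading clause for a letter $a$. The position $k$ of $K_{\nu'}$ is at most $n$, and $v_k$ forces $\tau p$. Since $o$ forces $\tau\Step_{ka}(p,q)$, the point $\varepsilon_k$ shows that $x_{k+1}=a$ and that $v_{k+1}$ forces $\tau q$. Again Proposition \ref{prp:values} gives the claim.

It follows that $\rho_{\nu'+1}$ is not in $\calM_\nu$, so $\nu'=\nu$. Every later model contains $\rho_{\nu+1}$, so there $o$ does not force $\tau\gamma$. As no other point can be $\tau$-special, $\tau(\gamma\rhd\delta)$ holds in all later models.
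\end{proof}

By the soundness of $\NJ$ for Kripke models, each of $\calM_0,\ldots,\calM_{N-1}$ refutes one of the instances of $\theta$ used in any given derivation of $A^x_i$. One instance of $\theta$ is refuted in at most $\mu$ of these models. If $x\notin R_i$, then $N$ can be taken arbitrarily large and there is no derivation. We collect the results of this section.

\begin{theorem}\label{th:hard}
A derivation of $A_0^x\lor A_1^x$ in $\NJ+\theta$ is computable from $x$ in logarithmic space. The formula $A^x_i$ is derivable iff $x\in R_i$. If $M_i$ makes at least $N$ steps on $x$, then every derivation of $A^x_i$ uses at least $N/\mu$ different instances of $\theta$.
\end{theorem}

\section{Polynomial time algorithms with an oracle}

In this section the input is a derivation $d$ in $\NJ+\theta$ of a sequent $\Gamma\Rarw\alpha_0\lor\alpha_1$, where $\Gamma$ is a set of Harrop formulas. Time is measured in the size of $d$, the formula $\theta$ being fixed.

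Let $\Sigma$ be the set of substitutions $\tau$, restricted to the atoms of $\theta$, such that $\tau\theta$ is used as an axiom in $d$. Put $\Theta=\{\tau\theta:\tau\in\Sigma\}$. From now on $\sigma$ and $\tau$ range over $\Sigma$. Let $\Phi$ be the set of subformulas of $\theta$. We apply Section \ref{sec:slash} to the set $\calS$ of all sequents occurring in the following $\NJ$-derivations.
\begin{enumerate}
\item[(i)] The derivation $d$ with $\Theta$ added to every antecedent.
\item[(ii)] For each $\tau$ and each intuitionistically valid sequent made of formulas in $\Phi$, a derivation of the $\tau$-instance of that sequent.
\item[(iii)] Derivations of the sequents which Proposition \ref{prp:harrop} requires for the formulas in $\Gamma$.
\end{enumerate}
In (ii) there is a constant number of sequents for each $\tau$. We substitute in a fixed derivation of each and supply derivations of the resulting sequents $\bot,\Gamma'\Rarw\alpha$. So $\calS$ is computable in polynomial time.

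By (ii) and Proposition \ref{prp:sound}, at any point of a slash model the set of $\varphi\in\Phi$ such that $\tau\varphi$ is forced is closed under intuitionistic consequence within $\Phi$. We use this without further mention. It shows that a point forces $\bot$ iff it has no $\tau$-colour. Also by (ii), Proposition \ref{prp:harrop} applies to $\tau\varphi$ for every negation $\varphi\in\Phi$, such as $\lnot\kappa_c$, $\All_j(p)$ and $\All_j(q)$. In particular the $\tau$-colours of an inner point are those of the leaves above it.

\begin{proposition}\label{prp:read}
Let $\varphi\in\Phi$, and let $w$ be an inner point of a slash model such that all leaves above $w$ contain $\tau\varphi$.
\begin{enumerate}
\item If $\varphi\equiv[S](\gamma;\delta)$, then $w$ forces $\tau\varphi$ iff every inner $v\geq w$ with $\col_\tau(v)=S$ which forces $\tau\gamma$ forces $\tau\delta$.
\item If $\varphi\equiv\gamma\rhd\delta$, then $w$ forces $\tau\varphi$ iff every inner $\tau$-special $v\geq w$ which forces $\tau\gamma$ forces $\tau\delta$.
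\end{enumerate}
\end{proposition}
\begin{proof}
An inner point forces the $\tau$-instance of a conjunction in $\Phi$ iff it forces both conjuncts, and that of a disjunction in $\Phi$ iff it forces a disjunct. Now unfold the definition of forcing for $\supset$.
\end{proof}

A {\it base\/} is a set $\Delta$ consisting of $\Gamma$, $\Theta$ and some formulas of the forms $\tau\lnot\kappa_c$ and $\tau A_i$, such that $\Gamma\vdash\delta$ for every $\delta\in\Delta$. Let $\Delta^*$ consist of $\Delta$ and all $\tau\varphi$ such that $\varphi\in\Phi$ is a classical tautology. This includes the $\tau$-instances of all formulas $[S](\gamma;\delta)$ and all clauses in $\Phi$.

A {\it $\Gamma$-point\/} is a point of the canonical model containing $\Gamma$. Every $\Gamma$-point contains $\cl(\Delta)$, and every maximal $\Gamma$-point contains $\cl(\Delta^*)$. The algorithms below compute only with finite slash models. The canonical model serves to prove them correct.

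\subsection{Extracting a negation}

\begin{proposition}\label{prp:U}
Given a base $\Delta$ and $\sigma$ with $\sigma U\in\cl(\Delta)$, one can find in polynomial time a colour $c$ such that $\Gamma\vdash\sigma\lnot\kappa_c$.
\end{proposition}
\begin{proof}
Consider the slash model with one inner point $w$ and one leaf
\[
Z=\cl(\Delta^*\cup\{\sigma\lnot\kappa_c:-2<c<m+2\}).
\]
The point $w$ forces $\tau\chi_m$ for each $\tau$. Otherwise two applications of Proposition \ref{prp:read} would give both $\col_\tau(w)=I_m$ and $\col_\tau(w)=I_{m-1}$. By Proposition \ref{prp:KP} it follows that $w$ forces all $\tau\theta$ and $\tau A_i$. It forces the other members of $\Delta$ by Proposition \ref{prp:harrop}. Hence it forces $\cl(\Delta)$, and in particular $\sigma U$.

So $\col_\sigma(w)$ is a proper subset of $\{-2,m+2\}$. Choose $c\in\{-2,m+2\}$ with $\sigma\lnot\kappa_c\in Z$. A maximal $\Gamma$-point of $\sigma$-colour $c$ would contain $Z$, and therefore both $\sigma\kappa_c$ and its negation. Thus there is no such point, and every $\Gamma$-point forces $\sigma\lnot\kappa_c$.
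\end{proof}

\subsection{Extracting a word}

\begin{proposition}\label{prp:word}
Given a base $\Delta$ and $\sigma$ with $\sigma B\in\cl(\Delta)$, one can find in polynomial time a word $x\in\{0,1\}^*$ such that, for $i=0,1$, if $x\in R_i$ then $\Gamma\vdash\sigma A_i$.
\end{proposition}
\begin{proof}
Call a $\Gamma$-point {\it relevant\/} if it is $\sigma$-special and forces $\sigma H(h)$. By Proposition \ref{prp:simulate} it suffices to find an $x$ such that every relevant point reads $x\eow$.

\medskip\noindent{\it Leaves for the colours.}
For each colour $c$ let
\[
T_c=\cl(\Delta^*\cup\{\sigma\lnot\kappa_{c'}:c'\neq c\}).
\]
Every maximal $\Gamma$-point of $\sigma$-colour $c$ contains $T_c$. If some $T_c$ contains $\bot$, then there is no such point. In this case no point is relevant, and we return the empty word. So assume that no $T_c$ contains $\bot$. Then $\col_\sigma(T_c)=\{c\}$ for all $c$.

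Call $\tau$ {\it faithful\/} if $\col_\tau(T_c)=\{c\}$ for every working colour $c$. Thus $\sigma$ is faithful. For faithful $\tau$ we have:
\begin{quote}
$(\dagger)$\quad A maximal $\Gamma$-point whose $\sigma$-colour is a working colour has the same $\tau$-colour.
\end{quote}

\noindent{\it A leaf for the letters.}
An {\it edge\/} is a point of the canonical model which is above a relevant point and whose $\sigma$-colour set is one of the $E_{ja}$. An edge $e$ contains $\sigma h$. By ($\theta$1) it contains $\gamma\lor(\gamma\supset(\delta\lor\lnot\delta))$ for all formulas $\gamma,\delta$. If $e'$ is strictly above $e$, take $\gamma\in e'\setminus e$ to see that $e'$ contains every $\delta\lor\lnot\delta$. So all points strictly above $e$ are maximal, and $e$ forces $\tau\chi_m$ and $\tau\chi'_1$ for every $\tau$.

Let $W$ be the closure of the set consisting of
\begin{itemize}
\item the formulas in $\Delta$, and $\sigma h$;
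\item $\tau\beta$, $\tau\chi_m$ and $\tau\chi'_1$ for every $\tau$;
\item $\tau[S](\gamma;\delta)$ for every faithful $\tau$ and every $[S](\gamma;\delta)\in\Phi$ such that $S$ is contained in no $E_{ja}$.
\end{itemize}
Every edge contains $W$. For the last group this follows from $(\dagger)$. The last group includes $\tau U$ and the $\tau$-instances of all formulas $\Fin$ and $\Acc$ in $\Phi$, for faithful $\tau$. Since $W$ contains $\tau\chi_m$, it contains the $\tau$-instance of every clause in $\Phi$, for every $\tau$.

\medskip\noindent{\it Entries.}
The algorithm keeps a growing list of {\it entries\/} $(x,\pi,Z)$. Here $x\in\{0,1\}^*$, $\pi$ is a formula and $Z$ is a closed set. The {\it parity\/} $j$ of the entry is that of the length of $x$. Each entry satisfies:
\begin{enumerate}
\item[(E1)] Every relevant point reads $x$ up to $\pi$.
\item[(E2)] $T_{n_j}\subseteq Z$, and every maximal $\Gamma$-point of $\sigma$-colour $n_j$ which contains $\pi$ contains $Z$.
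\end{enumerate}
The first entry consists of the empty word, $\sigma p$ and $\cl(T_{n_0}\cup\{\sigma\All_0(p)\})$.

Suppose that $\bot\in Z$ for some entry $(x,\pi,Z)$. By (E2) no edge forces $\All^\sigma_j(\pi)$. So every relevant point forces $\Step^\sigma_{j\eow}(\pi,\pi)$ and reads $x\eow$. In this case we return $x$.

Otherwise we form the following slash model on an anchored poset. Its leaves are the $T_c$, the set $W$, and the set $Z$ of each entry. The point $y_c$ is below the $T_{c'}$ with $c'\in I_c$, and $y'_c$ is below the $T_{c'}$ with $c'\in I'_c$. The body is an antichain with one point for each entry, the {\it mark\/} of the entry, which is below $T_*$ and $Z$. The least point $o$ is the only inner point below $W$.

All leaves contain $\Delta$, and all except possibly $W$ contain $\Delta^*$. For faithful $\tau$, the mark of an entry of parity $j$ has the $\tau$-colour set $\{*,n_j\}$. Also $T_*$ then contains $\tau\lnot\kappa_{n_j}$, and hence $\tau\All_j(p)$ and $\tau\All_j(q)$. So the mark forces either of these two formulas iff the formula is in $Z$.

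\medskip\noindent{\it Claim 1. The point $o$ does not force $\sigma B$.}

We have $\col_\sigma(y_c)=I_c$ and $\col_\sigma(y'_c)=I'_c$, and $o$ has all $\sigma$-colours. By induction $y_c$ does not force $\sigma\chi_c$, and $y'_c$ does not force $\sigma\chi'_c$. So $o$ does not force $\sigma V$. All leaves contain $\sigma U$ and $\sigma H(h)$, and no inner point has the $\sigma$-colour set $\{-2,m+2\}$ or $E_{ja}$. So $o$ forces $\sigma U$ and $\sigma H(h)$ by Proposition \ref{prp:read}. The mark of the first entry forces $\sigma\All_0(p)$, so $o$ does not force $\sigma\Fin_0(p)$. The claim follows.

\medskip\noindent{\it Claim 2. If an inner point $w$ is $\tau$-special, then $w=o$, $\tau$ is faithful, and every inner point which is not a mark has a $\tau$-colour which is not a working colour.}

The point $w$ has all $\tau$-colours and does not force $\tau\chi_m$, although all leaves contain this formula. By Proposition \ref{prp:read} there is an inner $w_m\geq w$ with $\col_\tau(w_m)=I_m$ which does not force $\tau\chi_{m-1}$. Since $o$ has all colours, $w_m\neq o$. So the leaves above $w_m$ contain $\Delta^*$, and with it $\tau\chi_c$ for all $c\geq-1$. We can therefore repeat the step and get inner points $w_m\leq\cdots\leq w_{-1}$ with $\col_\tau(w_c)=I_c$. In the same way $\tau\chi'_1$ gives inner points $w'_c$.

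By Proposition \ref{prp:rigid} we have $w=o$, $\col_\tau(y_c)=I_c$ and $\col_\tau(y'_c)=I'_c$. For a working colour $c$ the set $\col_\tau(T_c)$ is nonempty and contained in $I_c\cap I'_c=\{c\}$. This proves the claim.

\medskip\noindent{\it Claim 3. For some $\tau$, the point $o$ does not force the $\tau$-instance of one of the clauses {\rm ($\theta$2)}.}

All leaves contain the $\tau$-instance of every clause $\gamma\rhd\delta$ in $\Phi$. By Proposition \ref{prp:read} and Claim 2, $o$ forces this instance unless $o$ is $\tau$-special, forces $\tau\gamma$ and does not force $\tau\delta$.

Suppose that $o$ is $\tau$-special. Then $\tau$ is faithful, so all leaves contain $\tau H(\beta)$ and the $\tau$-instances of the formulas $\Acc$ in $\Phi$. No inner point has the $\tau$-colour set $E_{ja}$ or $C_{sj}$. So $o$ forces all these formulas.

Therefore, for every $\tau$, the point $o$ forces the $\tau$-instances of ($\theta$1), ($\theta$3), $A_0$ and $A_1$, and hence that of ($\theta$4). By Proposition \ref{prp:harrop} it forces $\Gamma$ and the formulas $\tau\lnot\kappa_c$ in $\Delta$. If the claim were false, $o$ would force $\Delta$, and so $\sigma B\in\cl(\Delta)$ by Proposition \ref{prp:sound}. This contradicts Claim 1.

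\medskip\noindent{\it The next letter.}
By computing the forcing relation we find an instance as in Claim 3, with parameters $\tau,j,a$. Then $o$ is $\tau$-special and $\tau$ is faithful. The point $o$ forces $\tau\Step_{ja}(p,q)$, so this formula is in $W$. It does not force $\tau\Fin_j(p)$, which is in all leaves. So the mark of some entry $(x,\pi,Z)$ of parity $j$ forces $\tau\All_j(p)$, that is, $\tau\All_j(p)\in Z$. We find such an entry.

We show that every relevant point forces $\Step^\sigma_{ja}(\pi,\tau q)$. Let $e$ be an edge with the $\sigma$-colour set $E_{jb}$ which forces $\All^\sigma_j(\pi)$. By $(\dagger)$ the maximal points above $e$ have the same colours for $\sigma$ and $\tau$. Those of colour $n_j$ contain $\pi$, hence $Z$ by (E2), hence $\tau\All_j(p)$ and $\tau p$. So $e$ has the $\tau$-colour set $E_{jb}$ and forces $\tau\All_j(p)$. Since $e$ contains $W$, it forces $\tau\Step_{ja}(p,q)$. Thus $b=a$, and $e$ forces $\tau\All_{j+1}(q)$. By $(\dagger)$ again it forces $\All^\sigma_{j+1}(\tau q)$, as required.

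By (E1) every relevant point now reads $xa$ up to $\tau q$. If $a=\eow$ we return $x$. Otherwise we add the entry
\[
\big(xa,\ \tau q,\ \cl(T_{n_{j+1}}\cup\{\tau\All_{j+1}(q)\})\big),
\]
which satisfies (E1) and (E2), and repeat the procedure with the longer list.

\medskip\noindent{\it Running time.}
Faithfulness depends only on the sets $T_c$. So in every later slash model the mark of the new entry does not force $\tau\Fin_{j+1}(q)$, and neither does $o$. Hence the same $\tau$ and $j$ are never found again with $a\neq\eow$. At most $2|\Sigma|$ entries are added, and each round takes polynomial time.
\end{proof}

\subsection{Finding a disjunct}

Assume now that $R_0\cup R_1=\{0,1\}^*$, and let $f$ be any function with $x\in R_{f(x)}$ for all $x$. Start with the base $\Delta=\Gamma\cup\Theta$. Apply the following two operations as long as possible, each at most once for each $\sigma$.
\begin{enumerate}
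\item If $\sigma U\in\cl(\Delta)$, add to $\Delta$ the formula $\sigma\lnot\kappa_c$ given by Proposition \ref{prp:U}.
\item If $\sigma B\in\cl(\Delta)$, compute $x$ by Proposition \ref{prp:word} and add $\sigma A_{f(x)}$ to $\Delta$.
\end{enumerate}
The set $\Delta$ remains a base. The process takes polynomial time and makes at most $|\Sigma|$ queries to $f$.

Let $\Delta$ be the final base, and consider the slash model with one leaf $\cl(\Delta)$ and one inner point $w$. This point is not $\tau$-special for any $\tau$. For if it forces $\tau U$, then $\tau U\in\cl(\Delta)$, so some $\tau\lnot\kappa_c$ is in $\Delta$. This formula is forced by Proposition \ref{prp:harrop}, and then so is $\tau V$.

By Proposition \ref{prp:read}, $w$ therefore forces the $\tau$-instance of a clause in $\Phi$ whenever the instance is in $\cl(\Delta)$. This covers ($\theta$1)--($\theta$3). If $w$ forces $\tau B$, then $\tau B\in\cl(\Delta)$, so one of the $\tau A_i$ is in $\Delta$ and is forced. This covers ($\theta$4).

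Thus $w$ forces $\Theta$, and it forces $\Gamma$ by Proposition \ref{prp:harrop}. The sequent $\Theta,\Gamma\Rarw\alpha_0\lor\alpha_1$ is in $\calS$, so $w$ forces $\alpha_0\lor\alpha_1$ and hence one of the disjuncts. Therefore $\alpha_i\in\cl(\Delta)$ for some $i$. We return such an $i$. Since $\Delta$ is a base, $\Gamma\vdash\alpha_i$. This proves the following.

\begin{theorem}\label{th:algorithm}
Suppose $R_0\cup R_1=\{0,1\}^*$. There is a polynomial time oracle algorithm which, with any function solving $\Sel(R_0,R_1)$ as its oracle, does the following. From a derivation in $\NJ+\theta$ of $\Gamma\Rarw\alpha_0\lor\alpha_1$ with $\Gamma$ a set of Harrop formulas, it computes an $i$ such that $\Gamma\Rarw\alpha_i$ is derivable in $\NJ+\theta$. In particular $\Ip+\theta$ has the DP.
\end{theorem}

\section{Completeness for other classes}\label{sec:complete}

If a word $x$ lies outside $R_0\cup R_1$, then $A^x_0\lor A^x_1$ is a counterexample to the DP by Theorem \ref{th:hard}. If there is no such word, then $\Ip+\theta$ has the DP, and Theorems \ref{th:hard} and \ref{th:algorithm} reduce $\Sel(R_0,R_1)$ and $\DP(\theta)$ to each other.

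In the other direction, let $\Ip+\theta'$ be any logic with the DP. Let $R'_i$ consist of the words which code no derivation of a disjunction, together with the codes of derivations of $\alpha_0\lor\alpha_1$ for which $\alpha_i$ is derivable. These two r.e. sets cover $\{0,1\}^*$, and their selection problem is $\DP(\theta')$. With Proposition \ref{prp:KP} we obtain the main theorem.

\begin{theorem}\label{th:main}
From indices of r.e. sets $R_0,R_1\subseteq\{0,1\}^*$ one can compute a formula $\theta$, derivable in $\KP$, with the following properties.
\begin{enumerate}
\item $\Ip+\theta$ has the DP iff $R_0\cup R_1=\{0,1\}^*$.
\item In that case $\Sel(R_0,R_1)$ reduces to $\DP(\theta)$ by a logarithmic space map of instances, and $\DP(\theta)$ is polynomial time Turing reducible to $\Sel(R_0,R_1)$.
\end{enumerate}
Hence, up to polynomial time Turing equivalence, the problems $\DP(\theta)$ of finitely axiomatizable intermediate logics with the DP are exactly the selection problems of pairs of r.e. sets covering $\{0,1\}^*$.
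\end{theorem}

Say that $\DP(\theta)$ is {\it complete for\/} $\mathrm{P}^X$ if two conditions hold. First, it is solvable in polynomial time with the oracle $X$. Second, for each $Y\in\mathrm{P}^X$ a logarithmic space map sends each word $y$ to a derivation of a disjunction with exactly one derivable disjunct, which is the first one iff $y\in Y$.

\begin{cor}\label{cor:complete}
For every decidable set $X$ there is a logic $\Ip+\theta$ with the DP such that $\DP(\theta)$ is complete for $\mathrm{P}^X$. For every computable function $t$ there is a logic $\Ip+\theta$ with the DP such that $\DP(\theta)$ is not solvable in time $t$.
\end{cor}
\begin{proof}
Let $R_0$ be the set of codes of triples $(M,y,1^k)$ such that the oracle machine $M$ with the oracle $X$ accepts $y$ within $k$ steps. This set is decidable and is complete for $\mathrm{P}^X$ under logarithmic space reductions. Let $R_1$ be its complement, and apply Theorems \ref{th:hard} and \ref{th:algorithm}.

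For the second assertion we may assume that $t$ is increasing. If $\DP(\theta)$ is solvable in time $t$, then $X$ is decidable in time $2^n+t(2^n)$ for all large input lengths $n$. By diagonalization there is a decidable $X$ for which this is false.
\end{proof}

For instance there are DPs complete for $\mathrm{P}^{\mathrm{NP}}$, for $\mathrm{PSPACE}$ and for $\mathrm{EXPTIME}$. The case $X=\emptyset$ corresponds to the completeness theorem of \cite{Arai}. Taking instead $R_0=\{0,1\}^*$ and an undecidable r.e. set $R_1$, we get an undecidable logic whose DP is solvable in polynomial time.

\begin{cor}\label{cor:pi2}
The set of formulas $\theta$ such that $\Ip+\theta$ has the DP is $\Pi^0_2$-complete.
\end{cor}
\begin{proof}
The DP says that for every derivation of a disjunction there is a derivation of a disjunct, which is a $\Pi^0_2$ condition. Theorem \ref{th:main} with $R_1=\emptyset$ reduces to it the $\Pi^0_2$-complete problem whether an r.e. set $R_0$ is all of $\{0,1\}^*$.
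\end{proof}

A rule $\gamma/\delta$ is {\it admissible\/} in a logic if $\sigma\delta$ is a theorem whenever $\sigma\gamma$ is. When such a rule is added to a calculus, it is applied only to sequents with empty antecedent.

\begin{cor}\label{cor:length}
For every computable function $t$ there are a logic $\Ip+\theta$ with the DP and formulas $\alpha^n_0,\alpha^n_1$ with the following properties.
\begin{enumerate}
\item $\DP(\theta)$ is solvable in polynomial time.
\item $\alpha^n_0\lor\alpha^n_1$ has a derivation in $\NJ+\theta$ of size polynomial in $n$, but for large $n$ neither disjunct has one of size at most $t(n)$.
\item There is an admissible rule of $\Ip+\theta$ whose addition gives derivations of $\alpha^n_0$ of size polynomial in $n$.
\end{enumerate}
\end{cor}
\begin{proof}
Let $M_1$ accept nothing. Let $M_0$ accept every word, taking more than $n\cdot t(n)$ steps on words of length $n$. Put $\alpha^n_i:\equiv A^x_i$ for $x=0^n$. The constant function $0$ solves $\Sel(R_0,R_1)$, so Theorem \ref{th:algorithm} gives 1. Theorem \ref{th:hard} gives 2 for $n\geq\mu$.

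For 3 take the rule $B/A_0$. With it, Proposition \ref{prp:short} gives short derivations of $\alpha_0^n$. To see that it is admissible, let $\sigma B$ be derivable. Extend its derivation by the axiom $\sigma\theta$ to a derivation $d$ of $\sigma A_0\lor\sigma A_1$. For this $d$ and $\Gamma=\emptyset$ we have $\sigma\in\Sigma$ and $\sigma B\in\cl(\Theta)$. The word given by Proposition \ref{prp:word} is in $R_0$, so $\sigma A_0$ is derivable.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aczel} P. Aczel, Saturated intuitionistic theories, in: Contributions to Mathematical Logic, North-Holland, 1968, 1--11.

\bibitem{AJ} A. Akbar Tabatabai and R. Jalali, Universal proof theory: feasible admissibility in intuitionistic modal logics, arXiv:2209.08911.

\bibitem{Arai} T. Arai, A polynomial time complete disjunction property in intuitionistic propositional logic, arXiv:1312.3059.

\bibitem{BM} S. Buss and G. Mints, The complexity of the disjunction and existential properties in intuitionistic logic, Ann. Pure Appl. Logic 99 (1999), 93--104.

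\bibitem{BP} S. Buss and P. Pudl\'ak, On the computational content of intuitionistic propositional proofs, Ann. Pure Appl. Logic 109 (2001), 49--64.

\bibitem{CZ93} A. Chagrov and M. Zakharyaschev, The undecidability of the disjunction property of propositional logics and other related problems, J. Symbolic Logic 58 (1993), 967--1002.

\bibitem{CZ97} A. Chagrov and M. Zakharyaschev, Modal Logic, Oxford University Press, 1997.

\bibitem{FFF02} M. Ferrari, C. Fiorentini and G. Fiorino, On the complexity of disjunction and explicit definability properties in some intermediate logics, in: LPAR 2002, Springer, 2002, 175--189.

\bibitem{FFF05} M. Ferrari, C. Fiorentini and G. Fiorino, On the complexity of the disjunction property in intuitionistic and modal logics, ACM Trans. Comput. Logic 6 (2005), 519--538.

\bibitem{Hrubes} P. Hrube\v{s}, A lower bound for intuitionistic logic, Ann. Pure Appl. Logic 146 (2007), 72--90.

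\bibitem{Jerabek06} E. Je\v{r}\'abek, Frege systems for extensible modal logics, Ann. Pure Appl. Logic 142 (2006), 366--379.

\bibitem{JerabekBB} E. Je\v{r}\'abek, On the proof complexity of logics of bounded branching, arXiv:2004.11282.

\bibitem{Krajicek} J. Kraj\'{\i}\v{c}ek, Failure of the strong feasible disjunction property, arXiv:2604.04830.

\bibitem{KP} G. Kreisel and H. Putnam, Eine Unableitbarkeitsbeweismethode f\"ur den intuitionistischen Aussagenkalk\"ul, Arch. Math. Logik Grundlagenforsch. 3 (1957), 74--78.

\bibitem{Minsky} M. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.

\bibitem{MK} G. Mints and A. Kojevnikov, Intuitionistic Frege systems are polynomially equivalent, Zap. Nauchn. Sem. POMI 316 (2004), 129--146.

\end{thebibliography}

\end{document}
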